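# Embedding Compact Riemannian Manifolds by Regularized Gradient Descent on Randomly Initialized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving the isometric embedding equation with a neural network leads to a non-convex least-squares problem. Feng, Li, Panageas and Wang (2023) proved convergence for graphs in $\mathbb R^3$, at $N$ sample points, provided that the network starts near a solution. We prove a global result for every smooth compact Riemannian manifold, in a large ambient dimension that depends on the metric but not on the accuracy. The model is a fixed polynomial map plus a randomly initialized two-layer $\mathrm{ReLU}^k$ network, $k\ge3$. It is trained by gradient descent with a decaying penalty on the distance to initialization.

At width $\tilde O(T^2)$, whatever the sample, the first $T$ iterates are embeddings and the loss reaches $O(1/T)$. For large random samples the metric error is small on the whole manifold, and if $k\ge4$ the output is polynomially close to an exact isometric embedding. Switching the penalty off gives linear convergence to zero training loss at width $\tilde O(N^2/\lambda_0^2)$, where $\lambda_0>0$ is the least eigenvalue of the limiting Gram matrix. For arbitrary smooth metrics on a disc mapped to $\mathbb R^3$, a second-order variant drives the mean-square error to zero at a logarithmic rate.

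## 1. Introduction

Physics-informed neural networks solve a partial differential equation (PDE) by minimizing its squared residual at sample points (Raissi et al., 2019). The optimization theory of this method rests on over-parametrization: a wide network stays close to its linearization, so training is governed by a fixed kernel (Jacot et al., 2018; Du et al., 2019). For linear PDEs this yields convergence to zero training loss (Luo & Yang, 2020). Lyu (2026) covers broad classes of linear constraints and lists finite-width guarantees for nonlinear constraints as open.

For nonlinear PDEs the loss remains non-convex even at infinite width. Zhao & Luo (2025) obtain convergence to critical points. Sirignano et al. (2026) prove global convergence, as width and time tend to infinity, for semilinear elliptic equations with a unique solution and a surjective linearization. The isometric embedding equation is fully nonlinear, has many solutions, and loses derivatives when linearized. On the numerical side, Gao et al. (2026) prove convergence of a finite element method for closed surfaces of positive curvature.

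The closest earlier work is Feng et al. (2023). They seek a graph $(x,u(x))\in\mathbb R^3$ and fit the two diagonal entries of the metric at $N$ points. Their main theorem gives exponential convergence of gradient flow at width of order $N^8/(\delta^4\lambda_0^6)$, where $\delta$ is the failure probability. It assumes that the initial derivatives are already near their targets. It does not control the entry $g_{12}$ or the error away from the sample.

In this paper we remove the assumption on the initial point, fit the full metric, and control the error on the whole manifold. The width needed for a given accuracy depends on neither $N$ nor $\lambda_0$. To achieve this we use a larger ambient space, a smoother activation with a bias, a fixed polynomial offset, and a vanishing penalty. A second theorem stays in codimension one and has a weaker conclusion.

Gradient descent with a decreasing Tikhonov penalty comes from nonlinear inverse problems (Scherzer, 1998; Ramlau, 2003). Ramlau's global theory assumes a source condition with a smallness requirement. Our main step shows that a large fixed ambient dimension makes such an assumption unnecessary for the embedding equation. It combines a dual form of Günther's lemma (Günther, 1989) with the rank-deficiency argument for factorized semidefinite programs (Burer & Monteiro, 2003; Journée et al., 2010). Nash's embedding theorem is an input to the proof, but the algorithm does not use a Nash embedding.

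## 2. Preliminaries

### 2.1. Over-parametrized Neural Networks

Let $\Omega$ be the closed unit ball of $\mathbb R^d$. Put $\tilde x=(x,1)$ and $\sigma(z)=z_+^k$, where $k\ge3$ is an integer. For even $m$, consider
$$u(\mathbf w,x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\sigma(w_j\cdot\tilde x).$$
We initialize $w_{2j-1}=w_{2j}\sim\mathcal N(0,I_{d+1})$, independently over $j$, so that the initial output is zero (Chizat et al., 2019).

Let $\psi:\Omega\to\mathbb R^q$ list the first $q$ monomials $x^\alpha/\alpha!$ in order of degree, starting with $1,x_1,\dots,x_d$. The model is
$$r_\theta(x)=\psi(x)+\big(u(\mathbf w^1,x),\dots,u(\mathbf w^q,x)\big),\qquad\theta=(\mathbf w^1,\dots,\mathbf w^q).$$
All $q$ networks start from the same draw, and $\theta_0$ denotes the initial parameter.

The limiting tangent kernel is $K(x,y)=(\tilde x\cdot\tilde y)\,\mathbb E[\sigma'(w\cdot\tilde x)\sigma'(w\cdot\tilde y)]$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\Omega$. By Liu et al. (2025, Theorems 2.3 and 2.5), the kernel $\int_{S^d}(w\cdot\tilde x)_+^j(w\cdot\tilde y)_+^j\,dw$ generates the Sobolev space $H^{j+(d+1)/2}(\Omega)$, with an equivalent norm. Take $j=k-1$. Then $\mathcal H$ consists of the sums $\sum_i\tilde x_iv_i$ with $v_i$ in that space. Since $\tilde x_{d+1}=1$, we have, with equivalent norms,
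$$\mathcal H=H^s(\Omega),\qquad s=k+\tfrac{d-1}2.$$

For sample points $x_1,\dots,x_N$, let $\lambda_0$ be the least eigenvalue of the $dN\times dN$ matrix $\mathbf G^\infty=(\nabla_x\nabla_y^\top K(x_i,x_j))_{i,j}$. This is the counterpart for our network of the matrix in Feng et al. (2023). If the points are distinct then $\lambda_0>0$, because $\mathcal H$ contains all smooth functions.

### 2.2. Manifolds in Euclidean Spaces

Let $M\subset\Omega$ be a smooth compact $n$-dimensional submanifold, possibly with boundary, and let $g$ be a smooth Riemannian metric on $\Omega$. The prescribed metric is the restriction of $g$ to $M$. By Whitney's theorem and a partition of unity, every smooth compact Riemannian manifold has such a presentation.

Let $\Pi(x)$ be the Euclidean orthogonal projection onto $T_xM$, and let $\pi$ be the normalized volume measure of $M$. A map $r$ is isometric on $M$ exactly when the residual
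$$R_r=\Pi\,(Dr^\top Dr-g)\,\Pi$$
vanishes on $M$. We use the following form of the theorem of Nash (1956): every smooth Riemannian metric on $\Omega$ equals $D\varphi^\top D\varphi$ for a smooth map $\varphi$ into some Euclidean space.

## 3. Main Results

### 3.1. Gradient Descent for Manifold Embedding

Given $x_1,\dots,x_N\in M$, define, using the Frobenius norm,
$$L(\theta)=\frac1{4N}\sum_{i=1}^N|R_{r_\theta}(x_i)|^2,\qquad L_\mu(\theta)=L(\theta)+\frac\mu2|\theta-\theta_0|^2 .$$
Put $\mu_t=\mu_0/(1+bt)$ and run
$$\theta_{t+1}=\begin{cases}\theta_t-\eta\nabla L_{\mu_t}(\theta_t),&t<T,\\ \theta_t-\eta\nabla L(\theta_t),&t\ge T.\end{cases}$$
Write $r_t=r_{\theta_t}$.

**Theorem 3.1.** *Let $k\ge3$. There is $q_0=q_0(g,k)$ such that for each $q\ge q_0$ there are positive constants $\eta,\mu_0,b,c,C$, depending only on $(M,g,k,q)$, with the following properties. Let $T\ge1$, $0<\delta<1/2$ and*
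$$m\ge C\,T^2\log^{2k}(m/\delta).$$

**(a) Global convergence.** *For any sample, with probability at least $1-\delta$, all $t\le T$ satisfy*
$$L(\theta_t)\le\frac C{1+t},\qquad c|x-y|\le|r_t(x)-r_t(y)|\le C|x-y|\quad(x,y\in\Omega).$$
*In particular, each $r_t$ is an embedding of $M$.*

**(b) Solution of the PDE.** *Suppose the sample is drawn i.i.d. from $\pi$, independently of $\theta_0$. Put $\varepsilon=1/T+\sqrt{\log(1/\delta)/N}$. With probability at least $1-2\delta$,*
$$\int_M|R_{r_T}|^2d\pi\le C\varepsilon,\qquad\sup_M|R_{r_T}|\le C\varepsilon^{1/(n+2)}.$$
*On the same event, if $k\ge4$ and $\varepsilon\le c$, there is an exact $C^2$ isometric embedding $r^*:(M,g)\to\mathbb R^q$ with*
$$\|r_T-r^*\|_{C^1(M)}\le C\varepsilon^{1/(4d+20)}.$$

**(c) Zero training loss.** *If the sample points are distinct and $T\ge CN/\lambda_0$, then on the event in (a) all later iterates are also embeddings, and*
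$$L(\theta_t)\le(1-c\lambda_0/N)^{t-T}L(\theta_T)\qquad(t\ge T).$$

Thus mean-square error $\varepsilon$ on $M$ requires $O(1/\varepsilon)$ steps and $\tilde O(1/\varepsilon^2)$ neurons and samples, in a dimension independent of $\varepsilon$. We do not estimate $q_0$ or the constants.

| | Feng et al. (2023) | Theorem 3.1 |
|---|---|---|
| Geometry | local graph in $\mathbb R^3$ | any smooth compact $(M,g)$, in $\mathbb R^q$ with $q\ge q_0$ |
| Equations fitted | $g_{11},g_{22}$ | all |
| Initial network | assumed near a solution | no closeness assumption |
| Activation | $\mathrm{ReLU}^2$ | $\mathrm{ReLU}^k$ with bias, $k\ge3$ |
| Algorithm | gradient flow | gradient descent with vanishing penalty |
| Error controlled | on the sample | on all of $M$ for random samples |
| Width for zero loss | $N^8\delta^{-4}\lambda_0^{-6}$ | $N^2\lambda_0^{-2}\log^{2k}(m/\delta)$ |

The factor $1/N$ in the rate in (c) arises because our loss is an average and theirs is a sum.

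The proof studies the penalized problem at infinite width. Its stationarity equation has the form $Wf=\psi$, where $W$ is a self-adjoint operator built from the residual. Proposition A.3 shows that $cI\preceq W\preceq CI$ at the minimizer, uniformly in the penalty and the sample. This gives a basin of attraction whose radius does not shrink as $\mu\to0$. Gradient descent starts in that basin when $\mu$ is large and stays in it as $\mu$ decreases. The details are in Appendix A.

### 3.2. Second-Order Descent for Surfaces in $\mathbb R^3$

Now let $M=\Omega$ and $q=d+1$, so that $\psi=(1,x)$ is a flat disc. Let $k\ge4$. Starting from $\theta^{(0)}=\theta_0$, stage $j$ uses $\mu=2^{-j}$ and returns any point $\theta^{(j)}$ with
$$L_\mu(\theta^{(j)})\le L_\mu(\theta^{(j-1)}),\qquad|\nabla L_\mu(\theta^{(j)})|\le\mu,\qquad\nabla^2L_\mu(\theta^{(j)})\succeq-\mu I.\tag{1}$$
Gradient steps combined with negative-curvature steps reach such a point in finitely many iterations, since $L_\mu$ is coercive and has a locally Lipschitz Hessian.

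**Theorem 3.2.** *In this setting there is $C=C(g,k)$ with the following property. Let $J\ge1$, $0<\delta<1/2$ and $m\ge C^J\log^{2k}(m/\delta)$. Suppose the empirical measure of the sample is within Wasserstein-1 distance $C^{-J}$ of $\pi$. With probability at least $1-\delta$, every sequence satisfying (1) obeys*
$$\int_\Omega\big|Dr_{\theta^{(j)}}^\top Dr_{\theta^{(j)}}-g\big|^2d\pi\le C\,j^{-1/(s-1)},\qquad1\le j\le J.$$

For $d=2$ this covers all three equations for every smooth metric on the disc, in the ambient space of Feng et al. (2023). The error bound is only logarithmic in the width, and we do not claim that these maps are embeddings. The proof, in Appendix B, uses short normal oscillations, the mechanism of Nash (1954) and Kuiper (1955), as directions of negative curvature.

## 4. Examples

A graph has metric $I+\nabla u\nabla u^\top$, so it can realize $g$ only if $g-I$ has rank at most one. This excludes the hyperbolic metric $16(4-|x|^2)^{-2}I$ on the unit disc. Both of our theorems apply to that metric.

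Theorem 3.1 also applies to flat tori and to Klein bottles with arbitrary smooth metrics. A Klein bottle does not embed in $\mathbb R^3$, so the theorem cannot hold with $q=3$ for all surfaces.

## 5. Conclusion

In a sufficiently large fixed dimension, gradient descent with a vanishing penalty approximates an isometric embedding of any smooth compact Riemannian manifold from random initialization, at cost polynomial in the inverse accuracy. We leave open whether the dimension can depend on $n$ alone, whether the penalty can be dropped, and whether a polynomial rate holds in $\mathbb R^3$.

## A. Proof of Theorem 3.1

The constants $c,C$ may change from line to line. They never depend on the sample or on $\mu,m,\delta,T$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$ and its Cartesian powers. Operators on $\mathcal H$ act on maps componentwise. Put $s_0=d/2+9/4<s$, and let $\|\cdot\|_\flat$ be the norm of $H^{s_0}(\Omega)$. The inclusion $\mathcal H\subset H^{s_0}$ is compact, and $H^{s_0}\subset C^2$. We fix an extension operator from $\Omega$ to $\mathbb R^d$ that is bounded on every $H^\gamma$, $\gamma\ge0$.

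For maps $u,v$ and matrix fields $X,Y$, set
$$u\odot v=\operatorname{sym}(Du^\top Dv),\qquad\langle X,Y\rangle_N=\frac1N\sum_i\operatorname{tr}\big(X(x_i)^\top Y(x_i)\big),\qquad|X|_N^2=\langle X,X\rangle_N.$$
A *stress* is a symmetric matrix field $S$ on the sample with $S=\Pi S\Pi$. Every residual is a stress. A stress defines a self-adjoint operator $G_S$ on $\mathcal H$, of rank at most $dN$, by
$$\langle G_Su,v\rangle=\langle S,u\odot v\rangle_N.$$

### A.1. Estimates for stresses

Let $p(x)=(x_j,\ x_jx_l)_{j\le l}$, which has $d(d+3)/2$ components. For a pair $y=(\xi,\Sigma)$ of a vector field and a symmetric matrix field, put $\mathcal Dy=\operatorname{sym}D\xi+\Sigma$. The first lemma is a version of Günther's decomposition. We prove it with the frequency splitting of Bony (1981).

**Lemma A.1.** *There are a linear map $\mathcal E$, bounded in both $\|\cdot\|$ and $\|\cdot\|_\flat$, and a bilinear map $\mathcal B$, such that $p\odot\mathcal Ey=\mathcal Dy$, $u\odot v=\mathcal D\mathcal B(u,v)$, and*
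$$\|\mathcal B(u,v)\|_\flat\le C\|u\|_\flat\|v\|_\flat,\qquad\|\mathcal B(u,v)\|\le C\big(\|u\|\|v\|_\flat+\|u\|_\flat\|v\|\big).$$

*Proof.* At each point, the vectors $\partial_jp$ and $\partial_{jl}p$, $j\le l$, form a basis. Define $w=\mathcal Ey$ by $\partial_jp\cdot w=\xi_j$ and $\partial_{jl}p\cdot w=-\Sigma_{jl}$. This is multiplication by a smooth matrix, and $\partial_jp\cdot\partial_lw=\partial_l\xi_j+\Sigma_{jl}$.

Next, extend $u,v$ to $\mathbb R^d$ and write
$$\partial_ju\cdot\partial_lv=-\iint\omega_j\omega'_l\ \hat u(\omega)\cdot\hat v(\omega')\,e^{\mathrm i(\omega+\omega')\cdot x}\,d\omega\,d\omega'.$$
On the region $|\omega'|\le|\omega|$, substitute $\omega_j=(\omega+\omega')_j-\omega'_j$. This region then contributes $\partial_j\xi_l+\Sigma_{jl}$, where $\xi_l$ has multiplier $\mathrm i\omega'_l$ and $\Sigma_{jl}$ has multiplier $\omega'_j\omega'_l$. Since $|\omega+\omega'|\le2|\omega|$ there, Young's inequality gives, for $\gamma\in\{s_0,s\}$,
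$$\|(\xi,\Sigma)\|_{H^\gamma}\le C\|u\|_{H^\gamma}\int(1+|\omega'|^2)|\hat v(\omega')|\,d\omega'\le C\|u\|_{H^\gamma}\|v\|_\flat.$$
The last step uses $s_0>d/2+2$. On the other region exchange the roles of $u$ and $v$. Add the two contributions and symmetrize in $j,l$. ∎

**Lemma A.2.** *There is $\tau=\tau(d,k)>0$ such that the following holds for every $B\ge1$. If $\|p'-p\|_\flat\le\tau$ and $\|p'-p\|\le B$, then for every stress $S$ and every $v\in\mathcal H$,*
$$|\langle G_Sv,v\rangle|\le C_B\|G_Sp'\|\,\|v\|\,\|v\|_\flat.$$
*In particular, $\|G_S\|\le C_B\|G_Sp'\|$.*

*Proof.* Put $\mathcal Ty=\mathcal B(p'-p,\mathcal Ey)$, so that
$$p'\odot\mathcal Ey=\mathcal Dy+\mathcal D\mathcal Ty.\tag{2}$$
By Lemma A.1, for some $C_1=C_1(d,k)$,
$$\|\mathcal Ty\|_\flat\le C_1\tau\|y\|_\flat,\qquad\|\mathcal Ty\|\le C_1\tau\|y\|+C_1B\|y\|_\flat.$$
Take $\tau\le1/(4C_1)$ and define $\|y\|_*=\|y\|+4C_1B\|y\|_\flat$. Then $\|\mathcal Ty\|_*\le\frac12\|y\|_*$.

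Let $Z=\sup_{\|y\|_*\le1}\langle S,\mathcal Dy\rangle_N$, which is finite. Pairing (2) with $S$ gives $Z\le C\|G_Sp'\|+Z/2$. Finally,
$$|\langle G_Sv,v\rangle|\le Z\|\mathcal B(v,v)\|_*\le C_BZ\|v\|\|v\|_\flat.\qquad∎$$

We decrease $\tau$ so that $\|v\|_\flat\le\tau$ also implies $\|Dv\|_\infty\le1/4$.

### A.2. The infinite-width problem

Define
$$F_\mu(f)=\tfrac14|R_f|_N^2+\tfrac\mu2\|f-\psi\|^2.$$
Its gradient is $G_{R_f}f+\mu(f-\psi)$. With $W=I+\mu^{-1}G_{R_f}$, the map $f$ is therefore stationary exactly when $Wf=\psi$. At a stationary point, expanding both squares gives, for every $h$,
$$F_\mu(h)-F_\mu(f)=\tfrac14|R_h-R_f|_N^2+\tfrac\mu2\langle W(h-f),h-f\rangle.\tag{3}$$

**Proposition A.3.** *There are $q_0,c,C$, depending only on $(g,k)$, such that the following holds for all $q\ge q_0$, all $\mu>0$ and all samples. The functional $F_\mu$ has a unique minimizer $f=f_\mu$ in $\mathcal H^q$, and*
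$$\|f\|\le C,\qquad F_\mu(f)\le C\mu,\qquad cI\preceq W\preceq CI.$$
*Moreover, there is a constant matrix $A=A_\mu$ with $|A|\le C$ and $\|Af-p\|_\flat\le\tau/2$.*

*Proof.* The norm $\|x^\alpha\|$ grows at most polynomially in $|\alpha|$, so $\|\psi\|$ is bounded independently of $q$. All constants in this proof are independent of $q$.

*Step 1: positivity in a larger space.* Pad $\psi$ with $dN+1$ zero components and minimize $F_\mu$ over $\mathcal H^{q+dN+1}$. A minimizer $f$ exists because $F_\mu$ is coercive and weakly lower semicontinuous. It satisfies $Wf=\psi$, so its last $dN+1$ components lie in the range of $G_{R_f}$. They are therefore linearly dependent, and $\mathbf e\cdot f=0$ for some constant unit vector $\mathbf e$.

For $v\in\mathcal H$ and $h=f+tv\mathbf e$, we have $R_h-R_f=O(t^2)$. By (3),
$$0\le\tfrac\mu2t^2\langle Wv,v\rangle+O(t^4).$$
Thus $W\succeq0$.

*Step 2: bounds on $f$.* Choose $\beta>0$ such that $g-\beta^2p\odot p$ is positive definite. Nash's theorem gives a smooth map $\varphi=(\beta p,\varphi')$ with $\varphi\odot\varphi=g$. Since $\langle R_f,f\odot f-g\rangle_N=|R_f|_N^2$ and $Wf=\psi$,
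$$\langle W\varphi,\varphi\rangle+\|f\|^2+\mu^{-1}|R_f|_N^2=\|\varphi\|^2+\langle\psi,f\rangle.$$
All terms on the left are nonnegative, and $\langle\psi,f\rangle\le\frac12\|\psi\|^2+\frac12\|f\|^2$. Hence all three are bounded. This gives $\|f\|\le C$, $F_\mu(f)\le C\mu$, and $\langle Wp,p\rangle\le\beta^{-2}\langle W\varphi,\varphi\rangle\le C$.

*Step 3: upper bound on $W$.* Apply Lemma A.2 with $p'=p$ and $S=R_f/\mu$:
$$\|W-I\|\le C\|Wp-p\|\le C\|W\|^{1/2}\langle Wp,p\rangle^{1/2}+C.$$
It follows that $\|W\|\le C$. The same lemma now gives a constant $C_2$ with
$$\langle Wv,v\rangle\ge\|v\|^2-C_2\|v\|\|v\|_\flat.\tag{4}$$

*Step 4: lower bound on $W$.* Let $\mathcal P_l$ be the space of polynomials of degree at most $l$, and put
$$\epsilon_l=\sup\{\|v\|_\flat:\ \|v\|\le1,\ v\perp\mathcal P_l\text{ in }\mathcal H\}.$$
Polynomials are dense in $\mathcal H$ and the inclusion in $H^{s_0}$ is compact, so $\epsilon_l\to0$. Fix $l_1$ with $C_2\epsilon_{l_1}\le3/4$, and assume $q\ge\dim\mathcal P_{l_1}$.

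Write $|v|_W=\langle Wv,v\rangle^{1/2}$, and split $v=v_0+v_1$ with $v_0\in\mathcal P_{l_1}$ and $v_1\perp\mathcal P_{l_1}$. The components $\psi^a$ include a fixed basis of $\mathcal P_{l_1}$. By Cauchy–Schwarz for the form $W$,
$$\|v_0\|^2\le C\sum_a\langle\psi^a,v\rangle^2=C\sum_a\langle Wf^a,v\rangle^2\le C\langle Wf,f\rangle|v|_W^2\le C|v|_W^2.$$
By (4) and Step 3,
$$\|v_1\|\le2|v_1|_W\le2|v|_W+C\|v_0\|\le C|v|_W.$$
So $W\succeq cI$. The padded components of $f=W^{-1}\psi$ therefore vanish, and $f\in\mathcal H^q$. By (3), it is the unique minimizer.

*Step 5: the matrix $A$.* Suppose $q\ge\dim\mathcal P_l$ with $l\ge l_1$. The operator $W^{-1}$ is bounded and coercive, with uniform constants. Hence there is a map $z$, with components in $\mathcal P_l$, such that each component of $W^{-1}z-p$ is orthogonal to $\mathcal P_l$. It satisfies $\|z\|\le C$, with $C$ independent of $l$. Consequently $\|W^{-1}z-p\|_\flat\le C\epsilon_l$.

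Fix $l$ so that this is at most $\tau/2$, and set $q_0=\dim\mathcal P_l$. Then $z=A\psi$ with $|A|\le C$, and $W^{-1}z=Af$. ∎

From now on $q\ge q_0$ is fixed, and constants may depend on it and on $M$. The next proposition provides the basin of attraction. It allows an inexact residual, which we need at finite width.

**Proposition A.4.** *There is $\rho>0$, independent of $\mu$ and the sample, such that the following holds whenever $\|h-f_\mu\|\le\rho$. We have $\|Ah-p\|_\flat\le\tau$, and for every stress $S$,*
$$F_\mu(h)-F_\mu(f_\mu)\le\|\Gamma\|+|S-R_h|_N^2,\qquad\text{where }\Gamma=G_Sh+\mu(h-\psi).$$

*Proof.* The first claim holds for small $\rho\le1$ because $|A|\le C$. Put $f=f_\mu$, $e=h-f$ and $S'=S-R_f$. Stationarity gives $\Gamma=G_{S'}h+\mu We$. Lemma A.2 with $p'=Ah$ yields
$$\|G_{S'}\|\le C\|G_{S'}h\|\le C(\|\Gamma\|+\mu\|e\|).$$
Since $2h\odot e=h\odot h-f\odot f+e\odot e$,
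$$\langle\Gamma,e\rangle=\tfrac12\langle S',R_h-R_f\rangle_N+\tfrac12\langle G_{S'}e,e\rangle+\mu\langle We,e\rangle.$$
Also $\langle S',R_h-R_f\rangle_N\ge\frac12|R_h-R_f|_N^2-\frac12|S-R_h|_N^2$. Combining these,
$$\tfrac14|R_h-R_f|_N^2+\mu\langle We,e\rangle\le\tfrac14|S-R_h|_N^2+(\rho+C\rho^2)\|\Gamma\|+C\rho\mu\|e\|^2.$$
For small $\rho$, the last term is at most $\frac\mu2\langle We,e\rangle$ and $\rho+C\rho^2\le1$. Now use (3). ∎

### A.3. Finite width

Let $\nu$ be the empirical measure of the sample, and let $\|\cdot\|_2$ be the norm of $L^2(\Omega;\nu+\pi+dx)$. Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant in $x$. Put
$$\kappa=m^{-1/2}\log^k(m/\delta),\qquad P(\theta)=Dr_\theta,$$
and write $P'$ for the derivative in $\theta$.

We use Hoeffding's inequality in Hilbert space (Pinelis, 1994): with probability at least $1-\delta$, the average of $l$ i.i.d. vectors of norm at most $a$ is within $Ca\sqrt{\log(2/\delta)/l}$ of its mean. The map $U$ below is a regularized change of features of the kind used by Bach (2017).

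**Lemma A.5.** *Let $q$ be arbitrary and $\kappa\le1$. With probability at least $1-\delta$, there is a linear map $U$ from parameter space to $\mathcal H^q$, of norm at most one, with the following properties. For all $B\ge1$, all $\theta,\theta'$ within distance $B$ of $\theta_0$, all parameter directions $z$, and all $v\in\mathcal H^q$,*
$$\|P(\theta)\|_{\rm Lip}\le C_B,\qquad\|P'(\theta)z\|_{\rm Lip}\le C_B|z|,\tag{5}$$
$$\|(P'(\theta)-P'(\theta'))z\|_\infty\le C_B\kappa|\theta-\theta'||z|,\tag{6}$$
$$\|P'(\theta)z-D(Uz)\|_2\le C_B\sqrt\kappa|z|,\qquad\|P'(\theta)U^*v-Dv\|_2\le C_B\sqrt\kappa\|v\|.\tag{7}$$
*Here $C_B$ grows at most polynomially in $B$.*

*Proof.* It suffices to treat one output coordinate. Let $\mathcal J_w(x)=\partial_w\nabla_x\sigma(w\cdot\tilde x)$. For $k\ge3$ this matrix is locally Lipschitz in $(w,x)$ and positively homogeneous of degree $k-1$ in $w$. Thus
$$\|\mathcal J_w\|_{\rm Lip}\le C|w|^{k-1},\qquad\|\mathcal J_w-\mathcal J_{w'}\|_\infty\le C(|w|+|w'|)^{k-2}|w-w'|.\tag{8}$$

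Regard $\mathcal J_w$, $Q_m=P'(\theta_0)$ and $Q:v\mapsto\nabla v$ as operators into $L^2(\nu+\pi+dx)$. Then $Q_mQ_m^*$ is the average of $m/2$ independent copies of $\mathcal J_w\mathcal J_w^*$. These have Hilbert–Schmidt norm at most $C|w|^{2k-2}$. Their mean has integral kernel $\nabla_x\nabla_y^\top K$, so it equals $QQ^*$.

With probability at least $1-\delta/3$, all initial weights have norm at most $C\sqrt{\log(m/\delta)}$. Truncation at this level changes the means of $\mathcal J_w\mathcal J_w^*$ and $|w|^{2k-2}$ by $O(m^{-1/2})$. Two applications of Hoeffding's inequality then give, with total probability at least $1-\delta$,
$$\|Q_mQ_m^*-QQ^*\|\le\kappa':=C\kappa,\qquad\frac1m\sum_j|w_j(0)|^{2k-2}\le C.$$
Estimates (5) and (6) follow from (8), Cauchy–Schwarz and $P(\theta_0)=D\psi$.

Put $Y=QQ^*+\kappa'I$ and $U=Q^*Y^{-1}Q_m$. Both $Y^{-1/2}Q$ and $Y^{-1/2}Q_m$ have norm at most one, so $\|U\|\le1$. Moreover,
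$$QU-Q_m=-\kappa'Y^{-1}Q_m,\qquad Q_mU^*-Q=(Q_mQ_m^*-Y)Y^{-1}Q.$$
Their norms are at most $\sqrt{\kappa'}$ and $2\sqrt{\kappa'}$. This proves (7) at $\theta_0$, and (6) extends it to $\theta$. ∎

We work on this event. To a parameter $\theta$ with $|\theta-\theta_0|\le B$ we associate
$$\vartheta=\theta-\theta_0,\qquad h=\psi+U\vartheta,\qquad S=R_{r_\theta}.$$
Integrating (7) along the segment from $\theta_0$ to $\theta$, and using (5), gives
$$\|P(\theta)-Dh\|_2\le C_B\sqrt\kappa,\qquad|S-R_h|\le C_B|P(\theta)-Dh|\ \text{ on }M.\tag{9}$$
The gradient of the loss is given by
$$\nabla L(\theta)\cdot z=\langle P(\theta)S,\ P'(\theta)z\rangle_N.\tag{10}$$

**Proposition A.6.** *There are $c_1,c_2,c_3,B_0>0$ with the following property. Suppose $\kappa\le\min(1,c_2\mu)$ and $\Delta:=L_\mu(\theta)-F_\mu(f_\mu)\le c_1\mu$. Then*
$$|\vartheta|\le B_0,\qquad L(\theta)\le C\mu,\qquad\|h-f_\mu\|\le\rho.$$
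*If also $\Delta\ge c_1\mu/2$, then $|\nabla L_\mu(\theta)|\ge c_3\mu$.*

*Proof.* Take $c_1,c_2\le1$. Proposition A.3 gives $L_\mu(\theta)\le C\mu$, which proves the first two bounds. In particular $|S|_N\le C\sqrt\mu$. By (9), $|S-R_h|_N\le C\sqrt\kappa$. Hence
$$\Delta=\big[F_\mu(h)-F_\mu(f_\mu)\big]+\tfrac\mu2\big[|\vartheta|^2-\|U\vartheta\|^2\big]+O(\sqrt{\kappa\mu}).\tag{11}$$
Both brackets are nonnegative. By (3), $\|h-f_\mu\|^2\le C(c_1+\sqrt{c_2})$. This is at most $\rho^2$ for small $c_1,c_2$.

By (7), (9) and (10), for every $v\in\mathcal H^q$,
$$\nabla L_\mu(\theta)\cdot U^*v=\langle G_Sh+\mu(h-\psi),v\rangle+O(\sqrt{\kappa\mu})\|v\|.$$
Proposition A.4 therefore bounds the first bracket in (11) by $|\nabla L_\mu(\theta)|+C\sqrt{\kappa\mu}$.

For the second bracket, take $z=\vartheta-U^*U\vartheta$. The two estimates in (7) give $\|P'(\theta)z\|_2\le C\sqrt\kappa$. By (10),
$$\mu\big[|\vartheta|^2-\|U\vartheta\|^2\big]=\nabla L_\mu(\theta)\cdot z+O(\sqrt{\kappa\mu}).$$
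Altogether, $\Delta\le C|\nabla L_\mu(\theta)|+C\sqrt{c_2}\,\mu$. Decrease $c_2$ until the last term is at most $c_1\mu/4$. ∎

### A.4. Completion of the proof

Choose $\mu_0\ge1$ with $c_1\mu_0\ge\frac14\sup_M|R_\psi|^2$. By (5), (6) and (10), the gradients $\nabla L_\mu$, $0\le\mu\le\mu_0$, are uniformly bounded and Lipschitz on $|\vartheta|\le B_0+2$. Choose $\eta$ so that a gradient step from $|\vartheta|\le B_0+1$ has length at most one and decreases $L_\mu$ by at least $\frac\eta2|\nabla L_\mu|^2$.

We will take $b\le1$, so $\mu_t\ge1/(2T)$ for $t\le T$. By enlarging the constant in the width assumption, we can make $\kappa T$ as small as needed. In particular, $\kappa\le\min(1,c_2\mu_t)$ for all $t\le T$.

We also need an elementary fact. Suppose a measure gives mass at least $c\ell^j$ to every ball of radius $\ell\le1$ centered in its support. If $\|v\|_{\rm Lip}\le C$, then on the support
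$$\sup|v|^{j+2}\le C\int|v|^2.\tag{12}$$
To see this, integrate over a ball of radius $c\sup|v|$ about a maximum point.

**Proof of (a).** Put $\Delta_t=L_{\mu_t}(\theta_t)-F_{\mu_t}(f_{\mu_t})$. We show by induction that $\Delta_t\le c_1\mu_t$ for $t\le T$. The case $t=0$ follows from the choice of $\mu_0$.

Assume the bound at some $t<T$. The step does not increase $L_{\mu_t}$. If $\Delta_t\ge c_1\mu_t/2$, Proposition A.6 shows that it decreases $L_{\mu_t}$ by at least $\eta c_3^2\mu_t^2/2$. In either case,
$$L_{\mu_t}(\theta_{t+1})-F_{\mu_t}(f_{\mu_t})\le c_1\mu_t-c_4\mu_t^2,\qquad c_4=\tfrac12\min(\eta c_3^2,\ c_1/\mu_0).$$
We have $L_{\mu_{t+1}}\le L_{\mu_t}$, and
$$F_{\mu_t}(f_{\mu_t})\le F_{\mu_t}(f_{\mu_{t+1}})\le F_{\mu_{t+1}}(f_{\mu_{t+1}})+C(\mu_t-\mu_{t+1}).$$
Since $\mu_t-\mu_{t+1}\le b\mu_t^2$, it follows that
$$\Delta_{t+1}\le c_1\mu_{t+1}+\big((c_1+C)b-c_4\big)\mu_t^2.$$
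Fixing $b$ small closes the induction. Proposition A.6 now gives $L(\theta_t)\le C\mu_t\le C/(1+t)$.

For the associated map $h$, Proposition A.4 gives $\|Ah-p\|_\flat\le\tau$. Let $A_1$ consist of the rows of $A$ that correspond to the components $x_1,\dots,x_d$ of $p$. Then $\|A_1Dh-I\|_\infty\le1/4$. By (5), (9) and (12) for Lebesgue measure,
$$\|Dr_t-Dh\|_\infty\le C\kappa^{1/(d+2)}.\tag{13}$$
For small $\kappa$, therefore, $\|A_1Dr_t-I\|_\infty\le1/2$. Since $\Omega$ is convex, $|A_1(r_t(x)-r_t(y))|\ge|x-y|/2$. This gives the lower distance bound, and (5) gives the upper one.

**Proof of (b).** Let $h$ be associated with $\theta_T$, and let $\varphi$ be the Nash map from Proposition A.3. The tensor
$$X=\sum_ah^a\otimes h^a-\sum_a\varphi^a\otimes\varphi^a$$
is bounded in $\mathcal H\otimes\mathcal H$. We have $R_h(x)=\Lambda_xX$, where $\Lambda_x(u\otimes v)=(\Pi\nabla u\nabla v^\top\Pi)(x)$. The operators $\Lambda_x$ are uniformly bounded and have rank at most $d^2$.

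Apply Hoeffding's inequality to the Hilbert–Schmidt operators $\Lambda_{x_i}^*\Lambda_{x_i}$. With probability at least $1-\delta$, simultaneously for all such $X$,
$$\int|R_h|^2d\pi\le|R_h|_N^2+C\sqrt{\log(1/\delta)/N}.$$
Together with (a), (9) and $\kappa\le1/T$, this gives
$$\int|R_h|^2d\pi+\int|R_{r_T}|^2d\pi\le C\varepsilon.$$
The uniform bound follows from (5) and (12) for the measure $\pi$.

Now let $k\ge4$. We correct $h$ by Günther's fixed-point argument. The field $h\odot h-g$ is bounded in $H^{s-1}(\Omega)$, and $s-1\ge d/2+5/2$. By the trace theorem, $R_h$ is bounded in $H^{n/2+5/2}(M)$. Interpolation with the $L^2$ bound gives
$$\|R_h\|_{H^{n/2+9/4}(M)}\le C\varepsilon^{1/(4n+20)}.$$
A right inverse of the trace extends $R_h$ to a symmetric matrix field $\tilde R$ on $\Omega$ with $\|\tilde R\|_\flat\le C\varepsilon^{1/(4n+20)}$.

Let $\mathcal T$ be the operator in (2) for $p'=Ah$. Its norm on $H^{s_0}$ is at most $1/4$. For small $\varepsilon$, the map
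$$y\mapsto-\mathcal Ty-\tfrac12\mathcal B(A^\top\mathcal Ey,A^\top\mathcal Ey)-\tfrac12(0,\tilde R)$$
is a contraction of the ball $\|y\|_\flat\le\|\tilde R\|_\flat$ into itself. Let $y$ be its fixed point and put $r^*=h+A^\top\mathcal Ey\in C^2$. By (2),
$$r^*\odot r^*=h\odot h+\mathcal D\big(2y+2\mathcal Ty+\mathcal B(A^\top\mathcal Ey,A^\top\mathcal Ey)\big)=h\odot h-\tilde R.$$
Hence $R_{r^*}=0$ on $M$.

By (13), $\|Dr^*-Dr_T\|_\infty\le C\varepsilon^{1/(4d+20)}$. Translating $r^*$ so that $r^*(0)=r_T(0)$ gives the $C^1$ estimate. For small $\varepsilon$ we also have $\|A_1Dr^*-I\|_\infty\le3/4$, so $r^*$ is an embedding.

**Proof of (c).** Put $\lambda=\lambda_0/N$. By (5), there is a constant $\rho'\in(0,1]$ such that $\|A_1P(\theta)-I\|_\infty\le3/4$ whenever $|\theta-\theta_T|\le\rho'$. In this ball $r_\theta$ is an embedding, and $V=P(\theta)S$ satisfies $|V|_N\ge c|S|_N$.

By the definition of $\lambda_0$, there is $v\in\mathcal H^q$ with $Dv=V$ on the sample and $\|v\|\le|V|_N/\sqrt\lambda$. Since $\kappa\le1/T$ and $T\lambda$ is large, (7) and (10) give
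$$\nabla L(\theta)\cdot U^*v\ge\big(1-C\sqrt{\kappa/\lambda}\big)|V|_N^2\ge\tfrac12|V|_N^2.$$
Thus $|\nabla L|^2\ge c\lambda L$ throughout the ball.

As long as $\theta_t$ is in the ball, the descent inequality gives
$$L(\theta_{t+1})\le(1-c\lambda)L(\theta_t),\qquad\sqrt{L(\theta_t)}-\sqrt{L(\theta_{t+1})}\ge c\sqrt\lambda\,|\theta_{t+1}-\theta_t|.$$
Summing the second inequality bounds the distance travelled after time $T$ by $C\sqrt{L(\theta_T)/\lambda}\le C/\sqrt{T\lambda}$. This is less than $\rho'$ when $T\lambda$ is large enough. The iterates therefore never leave the ball, and the first inequality holds for all $t\ge T$. ∎

## B. Proof of Theorem 3.2

We work on the event of Lemma A.5. Fix $j\le J$, put $\mu=2^{-j}$ and $\theta=\theta^{(j)}$, and let $h=\psi+U\vartheta$ as before. Define
$$X=h\odot h-g,\qquad\beta=1+|\vartheta|^2,\qquad E=\mu\beta.$$
The first condition in (1) gives $L_\mu(\theta)\le L(\theta_0)\le C$. Hence $E\le C$ and $|\vartheta|\le C\mu^{-1/2}$.

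**Lemma B.1.** *Both $L(\theta)$ and $\frac14\int|R_{r_\theta}|^2d\pi$ are within $\mu$ of $\frac14\int|X|^2d\pi$. For all $v\in\mathcal H^q$,*
$$\Big|\int\operatorname{tr}\big(X(h\odot v)\big)d\pi+\mu\langle h-\psi,v\rangle\Big|\le2\mu\|v\|,\tag{14}$$
$$-\int\operatorname{tr}\big(X(v\odot v)\big)d\pi\le2\int|h\odot v|^2d\pi+3\mu\|v\|^2.\tag{15}$$

*Proof.* Test the last two conditions in (1) with $z=U^*v$, for which $|z|\le\|v\|$. The first derivative is given by (10), plus the penalty term $\mu\langle h-\psi,v\rangle$. With $V=P'(\theta)z$, the second derivative is
$$2|\operatorname{sym}(P^\top V)|_N^2+\langle S,V^\top V\rangle_N+\langle PS,P''[z,z]\rangle_N+\mu|z|^2.$$
Discard the third term using (6). Replace $P$ by $Dh$ and $V$ by $Dv$ using (5), (7) and (9). The resulting integrands are Lipschitz in $x$, because $\mathcal H\subset C^2$, so we may then replace $\nu$ by $\pi$.

The total error is at most $C\mu^{-C}(\sqrt\kappa+W_1(\nu,\pi))$ times $\|v\|$ for the first derivative, and the same factor times $\|v\|^2$ for the second. The same replacements compare the losses, with error at most this factor. If the constant in the theorem is large enough, the factor is at most $\mu$ for every $j\le J$. ∎

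The next lemma shows that the residual can be large only if the penalty is also large.

**Lemma B.2.** $\int|X|^2d\pi\le CE^{1/s}$.

*Proof.* Taking $v=h$ in (14) gives
$$\int|X|^2d\pi+\int\operatorname{tr}(Xg)\,d\pi\le\mu\big((\|\psi\|+2)\|h\|-\|h\|^2\big)\le C\mu.\tag{16}$$

Subtract from $h$ its mean and extend the result to a map $\bar h$ on $\mathbb R^d$. Since $\int|X|^2d\pi\le C$, we have $\int|Dh|^2d\pi\le C$, and Poincaré's inequality gives $\|\bar h\|_{H^1}\le C$. Also $\|\bar h\|_{H^s}^2\le C\beta$. By interpolation,
$$\|D^2\bar h\|_{L^2}^2\le C\beta^{1/(s-1)}.\tag{17}$$

Extend $g$ to a smooth metric on $\mathbb R^d$ that is Euclidean outside a compact set. Fix a smooth, compactly supported radial function $\chi$ with $\int\nabla\chi\nabla\chi^\top=I$. For $0<\ell\le1$ and $y\in\mathbb R^d$, define
$$v_y(x)=\ell^{1-d/2}(\det g(y))^{1/4}\,\chi\big(g(y)^{1/2}(x-y)/\ell\big)\,\mathbf e_y.$$
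The scalar factor is supported in a ball $O_y$ with center $y$ and radius $C\ell$. We choose the unit vector $\mathbf e_y\in\mathbb R^{d+1}$ orthogonal to the $d$ columns of $(D\bar h)_{O_y}$, the average of $D\bar h$ over $O_y$.

By scaling, $\|v_y\|^2\le C\ell^{2-2s}$. By the choice of $\mathbf e_y$ and Poincaré's inequality,
$$\int|h\odot v_y|^2d\pi\le C\ell^{-d}\int_{O_y}|D\bar h-(D\bar h)_{O_y}|^2\le C\ell^{2-d}\int_{O_y}|D^2\bar h|^2.$$
The field $v_y\odot v_y$ does not depend on $\mathbf e_y$. Substituting $y=x-\ell\zeta$ gives, uniformly in $x$,
$$\int(v_y\odot v_y)(x)\,dy=g(x)+O(\ell).$$

Insert the two bounds into (15) and integrate over the bounded set of $y$ for which $O_y$ meets $\Omega$. With (16) and (17), we obtain
$$\int|X|^2d\pi\le C\ell\int|X|\,d\pi+C\ell^2\beta^{1/(s-1)}+C\mu\ell^{2-2s}.$$
The first term on the right is at most $\frac12\int|X|^2d\pi+C\ell^2$. Choose $\ell^2=cE^{1/s}\beta^{-1/(s-1)}$, with $c$ small enough that $\ell\le1$. Every remaining term is then at most $CE^{1/s}$. ∎

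To finish, let $E_j$ be the value of $E$ at stage $j$, and put $V_j=L(\theta^{(j)})+E_j/2>0$. The two lemmas and $\mu\le E_j\le C$ give $V_j\le CE_j^{1/s}$. The next stage halves $\mu$ and does not increase the new objective, so
$$V_{j+1}\le V_j-\tfrac14E_j\le V_j-cV_j^s.$$
By convexity of $V\mapsto V^{1-s}$, this implies $V_{j+1}^{1-s}\ge V_j^{1-s}+c(s-1)$. Since $V_1\le C$, we get $V_j\le Cj^{-1/(s-1)}$. Lemma B.1 now gives
$$\int|R_{r_{\theta^{(j)}}}|^2d\pi\le4V_j+8\cdot2^{-j}\le Cj^{-1/(s-1)}.\qquad∎$$
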